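# Learning Entangled Gaussians on Every Rating Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the entangled Gaussians problem of Chierichetti, Dasgupta, Kumar, and Lattanzi, user $j$ rates item $i$ by a single draw from $N(\mu_i,\sigma_j^2)$, and the qualities $\mu_i$ must be learned without knowing the variances. Near-optimal algorithms are known for one item and for dense rating graphs. We give a polynomial-time algorithm that is instance optimal for every rating graph and every vector of variances, up to a polylogarithmic factor in the number of users. On almost every item, and in every $\ell_p$ norm, it matches an estimator that is tuned to the variances and is told the qualities of all the other items. When the variances are drawn from an unknown distribution, we also characterize, item by item, the accuracy attainable from ratings recorded to that same accuracy. It is the least solution of an explicit system of local inequalities, and the same algorithm attains it.

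## 1 Introduction

A rating platform has little control over who rates what. Some items are popular and others are not, most users contribute one or two ratings, and the precision of the users can differ by orders of magnitude. A user can be judged only against the items she rated, whose qualities are known only through other users. How accurately can each item be learned from such data, and can this accuracy be reached efficiently?

Chierichetti et al. [3] posed this problem for an arbitrary pattern of ratings and treated three cases. For one item, they showed that ignorance of the variances can cost a polynomial factor. For the complete graph with $m=\Omega(\log n)$ items and $n$ users, and for random graphs of density $\Omega(\sqrt{(\log n)/m})$, they matched the known-variance loss with the best user removed.

The single-item case has since been studied in depth [7, 12, 14]. Compton and Valiant [4] found its minimax rate in the subset-of-signals model, up to logarithmic factors. They also showed that, on the complete graph, two items nearly suffice for the known-variance loss. Estimators that adapt to the distribution of the variances for one item are given in [5, 10], and [8] treats vector samples with arbitrary covariances. For sparse graphs, Ok et al. [13] analyze belief propagation when the graph is random and regular and the variances come from a known finite set.

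Three obstacles separate these results from the general problem.

(i) In a sparse graph, two users rarely share more than one item. Their variances therefore cannot be estimated from their disagreements.

(ii) Judging a user by her rating of a second item requires the quality of that item. With two items one can try every guess, as in [4]. With $m$ items there are exponentially many guesses.

(iii) The known-variance loss is not attainable in general, so the right target must itself be identified.

**Main results.** We give one algorithm for all graphs (Section 4.1). We compare it with estimators that know much more than it does, but that see only a random $1/\mathrm{polylog}$ fraction of the users.

We first take the variances to be arbitrary. The competitor for item $i$ is told the qualities of all other items and the variance of every user who rates at least two items. It is also told the multiset of variances of the users who rate only $i$. Our algorithm matches this competitor on almost every item and in every $\ell_p$ norm of the errors (Theorem 4.2). In particular, two ratings per user give the known-variance loss on every graph, up to logarithmic factors and the removal of polylogarithmically many best raters of each item. For random graphs, density $1/m$ suffices (Corollary 4.1).

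We then let the variances be drawn from an unknown distribution and ask for optimality on every item. Here the accuracy of an item depends on that of its neighbors, and theirs on that of their neighbors. We write this dependence as a system of inequalities. Our algorithm attains the least solution, and no estimator that reads the ratings of each item only to the accuracy it claims for that item can do better (Theorem 5.1). Without some such restriction on the competitor, no algorithm is optimal on every item (Theorem 5.2).

We have not optimized the logarithmic factors. Because of them, the results say nothing about items with only polylogarithmically many raters.

The one-dimensional test we use, and the idea of filtering samples by a second coordinate, are due to Compton and Valiant [4]. Intersecting confidence intervals appears in [7], and repeated filtering around a current estimate in [8, 12]. Hellinger benchmarks come from [5, 9, 10], and instance optimality up to relabeling follows [1]. The main new step is to show that local filtering, run from coarse scales to fine ones, reaches the statistical limit on any graph.

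## 2 Preliminaries

There are $m$ items and $n$ users. Let $U(i)$ be the set of raters of item $i$, and $I(j)$ the set of items rated by user $j$. The ratings $x_{ij}\sim N(\mu_i,\sigma_j^2)$, $j\in U(i)$, are independent. A user is *single* if she rates exactly one item. A *$\gamma$-sample* keeps each user, with all her ratings, independently with probability $\gamma$.

A number is *dyadic* if it is an integer power of $2$. We assume $\sigma_j\in[1,\Lambda]$, where $\Lambda$ is dyadic and known; in [3], the ratio $\Lambda$ is $\mathrm{poly}(n)$. Let
$$\ell=\lceil\log_2(4mn\Lambda)\rceil,\qquad W=\{1,2,4,\dots,\Lambda\}.$$
The *class* of $\sigma$ is the $w\in W$ with $w/2<\sigma\le w$, and is denoted $\sigma^+$.

The letters $c,C$ denote positive absolute constants. Put $\delta=2^{-10\ell}$. Fix a dyadic $\lambda\in[C_0\sqrt\ell,2C_0\sqrt\ell]$ and $L=C_1\ell^7$, where $C_0$ is a large constant and $C_1$ is an integer that is large given $C_0$. In particular, $\Pr[|N(0,1)|\ge\lambda/2]\le\delta$. Each concentration step in the analysis of the algorithm fails with probability at most $\delta$. A union bound then gives the conclusions *w.h.p.*, meaning with probability at least $1-2^{-\ell}$.

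For a finite measure $\nu$ on $[1,\Lambda]$, define
$$F(w)=\nu([1,w]),\qquad K(w)=\int\min(1,w/\sigma)\,d\nu,\qquad Q(w)=\int\min(1,w/\sigma)^2\,d\nu .$$
Thus $F\le Q\le K$. We write $F_S,K_S,Q_S$ when $\nu$ counts the standard deviations of a set $S$ of users.

Let $\phi_\sigma$ be the density of $N(0,\sigma^2)$, let $f^\Delta(x)=f(x-\Delta)$, and let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Total variation distance satisfies $\mathrm{TV}\le H$. The quantity $H^2$ is subadditive over independent observations and over sums of measures. Also,
$$H^2(\phi_\sigma,\phi_\sigma^\Delta)=2\left(1-e^{-\Delta^2/8\sigma^2}\right)\le2\min(1,\Delta/2\sigma)^2. \tag{2.1}$$

We use two facts about Poisson variables. First, a sum of independent Bernoulli variables with parameters at most $p$ is within total variation $p$ of the Poisson variable with the same mean [2]. Second, a Poisson process $\Pi$ with intensity function $g$ satisfies the Mecke formula [11]: for $f\ge0$,
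$$E\sum_{\text{distinct }y_1,\dots,y_k\in\Pi}f(y,\Pi)=\int E\,f(y,\Pi\cup\{y_1,\dots,y_k\})\prod_a g(y_a)\,dy. \tag{2.2}$$

## 3 Warm-up cases

We begin with one item. Its ratings are *rounded to precision $\eta$*, for a dyadic $\eta$. This means that we see only which cell $[k\eta,(k+1)\eta)$ contains each rating. The following test is a version of the one in [4].

**DEFINITION 1. (BALANCE ALGORITHM)** *Let $w\ge\eta$ be dyadic. For $s\in\eta\mathbb Z$, let $n_+(s)$ and $n_-(s)$ count the ratings in $[s,s+2w)$ and $[s-2w,s)$. Declare $\mu>s$ if $\sqrt{n_+}-\sqrt{n_-}>2\lambda$, and declare $\mu<s$ if $\sqrt{n_-}-\sqrt{n_+}>2\lambda$. Output the interval $J$ of values consistent with all declarations.*

The counts change at only $O(n)$ values of $s$, so a sweep computes $J$.

**LEMMA 3.1.** *Run the Balance algorithm on independent ratings $N(\mu,\sigma_j^2)$, $j\in S$. With probability $1-\delta$ we have $\mu\in J$, and $J\subseteq[\mu-2\rho,\mu+2\rho]$ for every $\rho\in[\eta,w/2]$ such that*
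$$(\rho/w)^2\,F_S(w)^2/K_S(w)\ge2500\lambda^2. \tag{3.1}$$

*Proof.* Cut the line into $|S|$ pieces, each with expected count $1$, and apply the Chernoff bound to every union of consecutive pieces. Any interval lies between two such unions whose expected counts differ by at most $2$. Hence, with probability $1-\delta$, the square root of the count of every interval is within $\lambda$ of the square root of its expectation.

By symmetry and unimodality, each user's contribution to $E[n_+(s)-n_-(s)]$ has the sign of $\mu-s$. All declarations are therefore correct.

Now take a grid point $s=\mu-x$ with $\rho\le x<2\rho$. A user with noise $Z\sim N(0,\sigma^2)$, $\sigma\le w$, contributes
$$\Pr[|Z|\le x]-\Pr[|Z-2w|\le x]\ge0.68\,x/w-0.49\,x/w .$$
The first bound is by concavity in $x$. The second holds because $\phi_\sigma\le0.242/w$ on $[w,\infty)$. Since $E n_\pm\le K_S(w)$, we get
$$\sqrt{En_+}-\sqrt{En_-}\ge\frac{0.19(\rho/w)F_S(w)}{2\sqrt{K_S(w)}}>4\lambda.$$
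So $\mu>s$ is declared. The other side is symmetric. ■

Noisy users hide precise ones by making $K$ much larger than $F$. Suppose next that every user also rates an item of known quality, and that we discard those who miss it by more than $w$. This essentially replaces $K$ by $Q$. As observed in [4], the hiding then disappears at a suitable width.

**LEMMA 3.2.** *Let $r\le\Lambda$ be dyadic, and let $w$ maximize $F(w)/w^2$ over $w\in W$, $w\ge r$. Then*
$$Q(r)\le4\ell\,(r/w)^2F(w)\qquad\text{and}\qquad Q(w)\le4\ell\,F(w).$$

*Proof.* For dyadic $x\le\Lambda$, charge each $\sigma$ to the smallest $v\in W$ with $v\ge\max(x,\sigma)$. This gives $Q(x)\le4\sum_{v\in W,\,v\ge x}(x/v)^2F(v)$. Take $x=r$ and $x=w$. ■

## 4 Arbitrary variances

In this section the graph and the variances are fixed and arbitrary.

### 4.1 Algorithm

No item has known quality, so we filter against confidence intervals and improve all the intervals together. Round $t$ works at scale $R_t=\Lambda2^{-t}$. Let $D=\lceil\log_2n\rceil$.

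> **Algorithm** *(arbitrary graph)*
>
> **Input:** The ratings of each item $i$, rounded to a dyadic precision $\eta_i$. Exact ratings are rounded to the largest dyadic precision that is at most $1/(32\sqrt n)$.
>
> **Output:** An estimate $\hat\mu_i$ for each item.
>
> Assign the users independently and uniformly to batches $B_0,\dots,B_{\ell-1}$. Set $J_i=\mathbb R$ for every $i$.
>
> **for** $t=0,\dots,\ell-1$, each item $i$, and each $w\in W$ with $w\ge\eta_i$ **do**
>
> 1. For $i'\ne i$, let the *window* $V_{i'}$ be the smallest union of cells of item $i'$ that contains $J_{i'}+[-\lambda w,\lambda w]$. A user $j\in U(i)$ *passes* if $x_{i'j}\in V_{i'}$ for all $i'\in I(j)\setminus\{i\}$. Put $q_j(s)=\prod_{i'\in I(j)\setminus\{i\}}\min(1,|V_{i'}|/s)$.
> 2. Form the following *candidate* subsets of $U(i)$:
>    - (a) the single users;
>    - (b) the users who rate another item $i'$ with $|J_{i'}|\le R_t$;
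>    - (c) for all integers $0\le u_1\le\dots\le u_D\le D$, the set $S(u)=\{j:q_j(2^aw)\le2^{-u_a}\text{ for }1\le a\le D\}$.
> 3. For each candidate $S$, run the Balance algorithm with width $w$ on the ratings $x_{ij}$ of the users of $S\cap B_t$ who pass.
>
> At the end of each round $t$, intersect each $J_i$ with all intervals found for $i$ in that round.
>
> Output the midpoint of $J_i$, or $0$ if $J_i$ is empty or unbounded.

There are at most $4n^2$ sets of type (c), and $S(0)=U(i)$. So the algorithm uses $\mathrm{poly}(m,n,\log\Lambda)$ arithmetic operations. The sets $S(u)$ with $u\ne0$ are needed only in Section 5.

Consider one call to the Balance algorithm for item $i$. Condition on the batches, the variances, the earlier rounds, and the ratings of the other items. The selected users are then fixed, and their ratings of $i$ are independent Gaussians. Thus Lemma 3.1 applies to every call, and w.h.p. $\mu_i\in J_i$ throughout.

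We record three consequences. Since the finite endpoints of $J_{i'}$ are grid points,
$$|V_{i'}|\le3|J_{i'}|+2\lambda w. \tag{4.1}$$
Next, condition on the earlier rounds and on $\sigma_j$. A user $j$ of the current batch satisfies
$$\Pr[j\text{ passes}]\le q_j(\sigma_j^+),\qquad\text{and}\qquad\Pr[j\text{ passes}]\ge1/2\ \text{ if }\sigma_j\le w. \tag{4.2}$$
The first bound uses $\phi_\sigma\le1/\sigma^+$, and the second uses $\mu_{i'}\in J_{i'}$. Finally, if $\mu_i\in J_i\subseteq[\mu_i-2\rho,\mu_i+2\rho]$, then the midpoint of $J_i$ is within $\rho$ of $\mu_i$.

**DEFINITION 2. (CORE)** *Let $r\le\Lambda$ be dyadic. An item is* anchored *at scale $r$ if its set $S$ of single raters satisfies $\min(1,r/w)^2F_S(w)^2/K_S(w)\ge L$ for some $w\in W$. The* weight *of item $i$ in a set $A\ni i$ of items is*
$$\sum_{j\in U(i):\ |I(j)\cap A|\ge2}\min(1,r/\sigma_j)^2 .$$
*The $r$-*core *is the largest set $A$ in which every item is anchored or has weight at least $L$.*

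Sets with this property are closed under union, so the core exists. It need not contain any anchored item: its members may rely only on one another. The next theorem shows that this circular support is enough.

**THEOREM 4.1.** *W.h.p., for every dyadic $r\le\Lambda$, every item in the $r$-core satisfies $|\hat\mu_i-\mu_i|\le r/32$.*

*Proof.* Fix $r$ with a nonempty core $A$. Then $r\ge n^{-1/2}$, so $r=R_t$ for some round $t$, and $\eta_i\le\min(r,1)/32$. We show by induction that, after each round $t$ with $R_t\ge r$, the interval $J_i$ lies within $R_t/16$ of $\mu_i$ for all $i\in A$.

Suppose $i$ is anchored, with set $S$ and width $w$. Then $F_S(w)\ge L$. By the Chernoff bound, $F_{S\cap B_0}(w)\ge F_S(w)/2\ell$ and $K_{S\cap B_0}(w)\le2K_S(w)/\ell$. So candidate (a) satisfies (3.1) in round $0$ with $\rho=\min(r,w)/32$. This settles $i$ for all rounds.

Any other $i\in A$ has at least $L$ raters, of whom at least $L/2\ell$ lie in $B_0$. In round $0$ everyone passes, so the candidate $U(i)$ satisfies (3.1) with $w=\Lambda$ and $\rho=\Lambda/32$.

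Now let $t\ge1$ and $R=R_t\ge r$. Let $S$ consist of the users of $B_t$ in candidate (b). Every item of $A$ has an interval of length at most $R/4$. Hence $S$ contains every user of $B_t$ who counts toward the weight of $i$ in $A$. The Chernoff bound, applied to that fixed set of users, gives $Q_S(R)\ge L/2\ell$. Lemma 3.2 provides $w\ge R$ with
$$(R/w)^2F_S(w)\ge L/8\ell^2,\qquad Q_S(w)\le4\ell F_S(w).$$

By (4.1), each user of $S$ faces a window of length at most $4\lambda w$. Let $S'$ be the users of $S$ who pass. By (4.2), $E F_{S'}(w)\ge F_S(w)/2$ and $EK_{S'}(w)\le4\lambda Q_S(w)$. The Chernoff bound gives
$$F_{S'}(w)\ge F_S(w)/4,\qquad K_{S'}(w)\le32\lambda\ell F_S(w).$$
With $\rho=R/32$, the left side of (3.1) is at least $cL/(\lambda\ell^3)$, which exceeds $2500\lambda^2$. ■

An item can fall out of the core because its neighbors do. We now show that such cascades are small on every graph. Given $b>0$, call an item *weak* at scale $r$ if it is not anchored and its weight in the set of all items is less than $(2+1/b)L$. Weakness depends only on the raters of the item.

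**LEMMA 4.1.** *If $y$ items are weak at scale $r$, then at most $by$ other items lie outside the $r$-core.*

*Proof.* Start with all items, and repeatedly remove an unanchored item whose current weight is below $L$. What remains lies in the core.

When $i$ is removed, a user $j$ stops counting toward another item only if $i$ was one of exactly two remaining items of $j$. In that case just one item loses her contribution, and she was counted in the weight of $i$. So each removal lowers the total weight of the other items by less than $L$.

Suppose $x$ items that are not weak get removed. Each of them has lost more than $(1+1/b)L$. Hence $(1+1/b)x\le x+y$, that is, $x\le by$. ■

**COROLLARY 4.1.** *(a) Suppose every user rates at least two items. Let $P_i=(\sum_j\sigma_j^{-2})^{-1/2}$, where the sum is over the raters of $i$ other than the $3L$ best. W.h.p., $\|\hat\mu-\mu\|_p\le C\sqrt L\,\|P\|_p$ for all $1\le p\le\infty$.*

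*(b) Suppose $m\ge2$ and each rating is present independently with probability $\alpha\ge1/m$. If $r\le\Lambda$ is dyadic and $\alpha\sum_j\min(1,r/\sigma_j)^2\ge4L$, then w.h.p. every item has error at most $r$.*

*Proof.* For (a), take $b=1$. If $r\ge\sqrt{3L}P_i$, then $i$ is not weak at scale $r$. Indeed, either its $3L$ best raters all have $\sigma_j\le r$, or the others all have $\sigma_j>r$ and contribute $r^2/P_i^2$. An item that is weak at scale $\Lambda$ has $P_i=\infty$.

Given $x>0$, apply Theorem 4.1 and Lemma 4.1 at the largest dyadic $r\le\min(x,\Lambda)$. At most $2\,\#\{i:2\sqrt{3L}P_i>x\}$ items have error above $x$. Integrating over $x$ proves (a).

For (b), a rater of $i$ rates another item with probability at least $1/2$. By the Chernoff bound, the $r$-core contains every item. ■

The condition in (b) is tight up to the factor $L$. By (2.1), error $r$ is unattainable even with known variances when $\alpha\sum_j\min(1,r/\sigma_j)^2\le c$.

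### 4.2 Lower bounds

We now show that weak items are hard even for a very well informed estimator.

**DEFINITION 3. (BENCHMARK)** *Consider estimators that are designed for the given graph and variances, are told every $\mu_{i'}$ with $i'\ne i$, and see a $\gamma$-sample. Let $\mathrm{opt}_i$ be the infimum of the $r$ for which some such estimator is within $r$ of $\mu_i$ with probability $2/3$, for every $\mu$ and every permutation of the variances among the single raters of $i$.*

Such a permutation merely renames users. Hence $\mathrm{opt}_i$ is a lower bound, on this very instance and for a $\gamma$-sample, for every estimator that ignores user names. When $m=1$, this is the setting of known variances and unknown assignment in [3].

**THEOREM 4.2.** *Let $0<\beta\le1$ and $\gamma\le c\beta/\ell^9$. For every graph and all variances, w.h.p.:*

*(a) $|\hat\mu_i-\mu_i|\le\mathrm{opt}_i$ for all but $\beta m$ items;*

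*(b) for every $x>0$,*
$$\#\{i:|\hat\mu_i-\mu_i|>x\}\le(1+\beta)\,\#\{i:\mathrm{opt}_i>x\}.$$

*In particular, $\|\hat\mu-\mu\|_p\le(1+\beta)^{1/p}\|\mathrm{opt}\|_p$ for all $1\le p\le\infty$.*

The proof needs a converse to Lemma 3.1 for an arbitrary fixed multiset of variances.

**LEMMA 4.2.** *Let $\gamma\le1/4$, and let $\mathcal P_\mu$ be the law of the unordered set of ratings that a $\gamma$-sample of a nonempty set $S$ gives to an item of quality $\mu$. Then*
$$\mathrm{TV}(\mathcal P_0,\mathcal P_\Delta)\le C\ell\left(\gamma+\max_{w\in W}\min(1,\Delta/w)\,F_S(w)\sqrt{\gamma/K_S(w)}\right).$$

*Proof.* Write $\phi_{\sigma_j}=c_j+d_j$, where $c_j=\min(\phi_{\sigma_j},\phi_{\sigma_j}^\Delta)$. Let $\mathcal P$ be the law in which user $j$ contributes a point with sub-probability density $\gamma c_j$, and otherwise nothing. By symmetry it suffices to bound $\mathrm{TV}(\mathcal P_0,\mathcal P)$. We pass from $\mathcal P_0$ to $\mathcal P$ by deleting the parts $d_j$ one class at a time, in increasing order.

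Fix a class $w$ with $p$ users. Put $a=\min(1,\Delta/w)$ and $v=\sum_{j\in S:\,\sigma_j>w}w/\sigma_j$. For a user of this class, (2.1) and the Cauchy–Schwarz inequality give
$$\Big(\int d_j\Big)^2\le\int d_j^2/\phi_{\sigma_j}\le4H^2(\phi_{\sigma_j},\phi_{\sigma_j}^\Delta)\le8a^2. \tag{4.3}$$
Deleting $d_j$ therefore changes her contribution by at most $C\gamma a^2$ in $H^2$. So the step costs at most $Ca\sqrt{\gamma p}$ in total variation.

When $v>p$ we need a second bound, in which the noisier users hide the deleted points. For $\sigma_j>w$ we have $\phi_{\sigma_j}\ge(w/\sigma_j)\phi_w$. Such a user can thus be described as contributing a *background* point of law $\phi_w$ with probability $\gamma w/\sigma_j$, or some other point, or nothing.

Condition on all points other than the background points and the $d_j$-points of class $w$, together with their owners. This information has the same law before and after the step. The remaining users act independently. Each noisier one gives a background point with probability between $\gamma w/\sigma_j$ and $2\gamma w/\sigma_j$. Before the step, each one of class $w$ gives a point with a sub-probability density $g_j\le2\gamma d_j$; after the step she gives nothing.

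By Markov's inequality, the conditional mean $B$ of the number of background points is at least $\gamma v/2$, except with probability $2\gamma$. At a further cost of $O(\gamma)$ we may replace the background by a Poisson process $\Pi$ with intensity $B\phi_w$. By (2.2), the law of $\Pi$ together with the extra points has the following density with respect to the law of $\Pi$:
$$X=\sum_{T}\ \prod_{j\notin T}\Big(1-\int g_j\Big)\sum_{\text{distinct }(y_j)_{j\in T}\text{ in }\Pi}\ \prod_{j\in T}\frac{g_j(y_j)}{B\phi_w(y_j)} .$$
Here $T$ ranges over subsets of the remaining users of class $w$.

Expand $X^2$ and apply (2.2) again. The points shared by the two factors define a partial matching between two copies of the set of users. Each unmatched user contributes $(1-\int g_j)+\int g_j=1$. Hence
$$EX^2=\sum_{\text{partial matchings }\mathcal M}\ \prod_{(j,j')\in\mathcal M}\int\frac{g_jg_{j'}}{B\phi_w}\le\exp\Big(\sum_{j,j'}\int\frac{g_jg_{j'}}{B\phi_w}\Big)\le\exp(C\gamma a^2p^2/v).$$
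The last inequality uses (4.3) and $\phi_w\ge\phi_{\sigma_j}/2$. Since $\mathrm{TV}\le\min(1,\sqrt{EX^2-1})$, the step costs at most $C\gamma+Cap\sqrt{\gamma/v}$.

In both cases the cost is at most $C\gamma+Cap\sqrt{\gamma/(p+v)}$. This expression increases with $p$. Since $p\le F_S(w)$ and $F_S(w)+v=K_S(w)$, summing over the classes proves the lemma. ■

*Proof of Theorem 4.2.* Define weakness with $b=\beta/\ell$. We claim that an item $i$ that is weak at scale $r$ has $\mathrm{opt}_i\ge2r$, and that $\mathrm{opt}_i=\infty$ if $r=\Lambda$.

Permute the variances of its single raters at random, and compare $\mu_i=0$ with $\mu_i=\Delta=8r$. Since $i$ is not anchored, Lemma 4.2 shows that the single raters contribute at most $C\ell(\gamma+\sqrt{\gamma L})$ in total variation. By (2.1), the other raters contribute at most $C\sqrt{\gamma L/b}$. The sum is less than $1/3$, so no estimator is within $2r$ with probability $2/3$ in both cases. When $r=\Lambda$, the same bounds hold for every $\Delta$. This proves the claim.

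For (b), take the largest dyadic $r\le\min(x,\Lambda)$. Every item weak at this scale has $\mathrm{opt}_i>x$. Now apply Theorem 4.1 and Lemma 4.1.

For (a), we may ignore the items that are weak at scale $\Lambda$. For any other item, let $r_i$ be the smallest dyadic scale at which it is not weak. Then $r_i\ge n^{-1/2}$, and the claim at scale $r_i/2$ gives $\mathrm{opt}_i\ge r_i$. So (a) can fail at $i$ only if $i$ lies outside the $r_i$-core. There are at most $\ell$ possible scales, and by Lemma 4.1 each accounts for at most $bm$ such items. ■

## 5 Random variances

Theorem 4.2 allows a few exceptional items, because its competitor is told qualities that may be impossible to learn. We now remove this help and determine what each item can really obtain from its neighbors. In this section the $\sigma_j$ are drawn independently from a distribution $\pi$ on $[1,\Lambda]$, which the algorithm does not know. The functions $F$ and $Q$ refer to $\pi$, and the graph remains arbitrary.

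Suppose each item $i'$ is known to accuracy $e_{i'}\in(0,\infty]$. For $j\in U(i)$ and dyadic $r\le\Lambda$, define
$$M_{ij}(w;e)=E_{\sigma\sim\pi}\left[\min\Big(1,\frac w\sigma\Big)\prod_{i'\in I(j)\setminus\{i\}}\min\Big(1,\frac{\max(w,e_{i'})}{\sigma}\Big)\right],$$
$$h_{ij}(r;e)=\max_{w\in W,\ w\ge r}\ \frac{r^2}{w^2}\cdot\frac{F(w)^2}{M_{ij}(w;e)} .$$
Roughly, $F(w)$ is the probability that user $j$ has precision $w$, and $M_{ij}$ is the probability that her ratings make her look that precise. Then $h_{ij}$ measures her information about a shift of $\mu_i$ by $r$.

Three properties are immediate. We have $M_{ij}\ge F(w)$, so $h_{ij}(r;e)\le\min(1,r^2)$. Decreasing $e$ can only increase $h_{ij}$. Finally, $h_{ij}(r/a;e)\ge h_{ij}(r;e)/a^2$ for dyadic $a\ge1$.

**DEFINITION 4. (SUPPORTED VECTOR)** *A vector $e$, each of whose entries is either $\infty$ or dyadic and at most $\Lambda$, is* supported *if*
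$$\sum_{j\in U(i)}h_{ij}(e_i;e)\ge L\qquad\text{whenever }e_i<\infty .$$

The vector $(\infty,\dots,\infty)$ is supported, and so is the coordinatewise minimum of two supported vectors. All entries of a supported vector are at least $n^{-1/2}$. Hence there is a least supported vector, which we call $e^*$.

**DEFINITION 5. (ATTAINABLE VECTOR)** *A vector $\epsilon$ with dyadic or infinite entries is $\gamma$-*attainable *if some estimator that knows $\pi$ satisfies $\Pr[|\hat\mu_i-\mu_i|\le\epsilon_i]\ge2/3$ for every $\mu$ and $i$. The estimator sees a $\gamma$-sample in which the ratings of each item $i$ are rounded to precision $\epsilon_i$. For $\epsilon_i=\infty$, the only cell is the whole line.*

**THEOREM 5.1.** *For every graph and every $\pi$:*

*(a) W.h.p., the algorithm satisfies $|\hat\mu_i-\mu_i|\le e_i^*/32$ for all $i$. This holds for exact ratings and for any precisions $\eta_i\le e_i^*/32$. In particular, $e^*/32$ is $1$-attainable.*

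*(b) If $\gamma\le c/\ell^{12}$, then every $\gamma$-attainable vector $\epsilon$ satisfies $\epsilon_i\ge e_i^*$ for all $i$.*

So, up to the sampling factor, there is no trade-off between items. One accuracy vector is best in every coordinate, and it can be reached efficiently without knowing $\pi$.

### 5.1 Upper bound

*Proof of Theorem 5.1(a).* Write $e=e^*$. We show that after round $t$, each $J_i$ lies within $\max(e_i,R_t)/16$ of $\mu_i$. This suffices because $R_{\ell-1}<n^{-1/2}$.

An item with $e_i<\infty$ has at least $L$ raters, so round $0$ is handled as in Theorem 4.1. Let $t\ge1$ and $R=R_t$. Only items with $e_i\le R$ have to improve; fix one. For a width $w$, put
$$\tilde M_j(w)=E_\sigma\big[\min(1,w/\sigma)\,q_j(\sigma^+)\big].$$
By (4.2), this bounds the expected contribution of user $j$ to $K(w)$ after filtering. By the induction hypothesis and (4.1),
$$|V_{i'}|\le\tfrac38\max(e_{i'},2R)+2\lambda w. \tag{5.1}$$

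*A width for each user.* We claim that each $j\in U(i)$ has a width $w_j\ge e_i$ and a number $M_j\ge F(w_j)$, neither depending on the data, such that
$$\tilde M_j(w_j)\le M_j,\qquad \min(1,R/w_j)^2\frac{F(w_j)^2}{M_j}\ge\frac{h_{ij}(e_i;e)}{16\lambda\ell}. \tag{5.2}$$
Let $w_0$ attain the maximum in $h_{ij}(e_i;e)$, and let $w_1=\max(w_0,R)$. Note that $R/w_1=\min(1,R/w_0)\ge e_i/w_0$.

Suppose first that every other item of $j$ has $e_{i'}>4\lambda w_1$. At width $w_0$, (5.1) gives $|V_{i'}|\le e_{i'}$. So we can take $w_j=w_0$ and $M_j=M_{ij}(w_0;e)$.

Otherwise some other item of $j$ has $e_{i'}\le4\lambda w_1$. That item may still be far from its final accuracy, but its window has length at most $4\lambda w$ at every width $w\ge w_1$. Let $w_j$ be given by Lemma 3.2 with $r=w_1$, and put $M_j=4\lambda Q(w_j)\le16\lambda\ell F(w_j)$. Then (5.2) follows from
$$(R/w_j)^2F(w_j)\ge(R/w_1)^2F(w_1)\ge(e_i/w_0)^2F(w_0)\ge h_{ij}(e_i;e).$$

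*A common width.* Sum (5.2) over $j$, and keep the users whose $w_j$ equals the width $w$ with the largest total. Sort them by increasing $M_j$. Since $\sum_{k\le n}1/k\le\ell$, some initial segment $S$, with $M=\max_{j\in S}M_j$, satisfies
$$|S|\min(1,R/w)^2\frac{F(w)^2}{M}\ge\frac L{16\lambda\ell^3}. \tag{5.3}$$
In particular $M\ge F(w)\ge1/n$. The set $S$ does not depend on the data or on the batches, so the Chernoff bound gives $|S\cap B_t|\ge|S|/2\ell$.

*A candidate that replaces $S$.* The algorithm cannot form $S$, which depends on $\pi$. Let $u_a$ be the largest integer in $[0,D]$ with $\max_{j\in S}q_j(2^aw)\le2^{-u_a}$. This sequence is nondecreasing, $S\subseteq S(u)$, and
$$2^{-u_a}\le2\max_{j\in S}q_j(2^aw)+1/n .$$
Put $b_a=E[(w/\sigma)\mathbf 1\{\sigma^+=2^aw\}]$, so that
$$\tilde M_j(w)=F(w)+\sum_{a\ge1}b_a\,q_j(2^aw).$$
We have $\sum_ab_a\le1$ and $\sum_{a>D}b_a\le1/n$. Also $b_aq_j(2^aw)\le M$ for $j\in S$. Hence every $j\in S(u)$ satisfies
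$$\tilde M_j(w)\le M+2DM+2/n\le2\ell M .$$

*The test succeeds.* Condition on the batches and on the earlier rounds, and let $k=|S(u)\cap B_t|\ge|S|/2\ell$. These $k$ users have fresh variances and ratings. Let $S'$ be those who pass. By (4.2), (5.3), and the Chernoff bound,
$$F_{S'}(w)\ge kF(w)/4,\qquad K_{S'}(w)\le4\ell kM .$$
Take $\rho=\min(R,w)/32\ge\eta_i$. By (5.3), the left side of (3.1) is at least $cL/(\lambda\ell^5)$, which exceeds $2500\lambda^2$. Lemma 3.1 completes the induction. ■

### 5.2 Lower bounds

We first show that $h_{ij}$ accounts for all the information a user provides.

**LEMMA 5.1.** *Let $\Delta$ be dyadic and $\tilde\epsilon=\epsilon/\lambda$. For each $i'\ne i$, round the ratings to precision $\epsilon_{i'}$ and place $\mu_{i'}$ at the center of a cell. The laws of the ratings of a user $j\in U(i)$ under $\mu_i=0$ and $\mu_i=\Delta$ satisfy*
$$H^2\le2m\delta+C\ell^3\,\bar h,\qquad\text{where }\ \bar h=\max_{w\in W}h_{ij}(\min(\Delta,w);\tilde\epsilon).$$

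*Proof.* Products and minima below are over $i'\in I(j)\setminus\{i\}$. Put $\tau=\min\tilde\epsilon_{i'}$, which is $\infty$ for a single user, and $a_w=\min(1,\Delta/w)$.

For $w>\tau$ we have $M_{ij}(v;\tilde\epsilon)\le Q(v)$ for all $v\ge w$. Lemma 3.2 with $r=w$ then gives
$$a_w^2F(w)\le4\ell\,\bar h\qquad(w\in W,\ w>\tau). \tag{5.4}$$

Let $Z$ be the event that every other rating of $j$ falls in the cell of the true quality, and let $z(\sigma)=\Pr[Z\mid\sigma]$. By the concavity of $x\mapsto\Pr[|N(0,1)|<x]$,
$$z(\sigma)\ge(1-m\delta)\prod\min(1,\tilde\epsilon_{i'}/\sigma). \tag{5.5}$$

Reveal $\sigma$ whenever $Z$ fails; this can only increase $H^2$. By (2.1), (5.5), and (5.4), the outcomes outside $Z$ contribute at most
$$2m\delta+2\sum_{w>\tau}a_w^2F(w)\le2m\delta+8\ell^2\bar h .$$

The outcomes in $Z$ contribute $H^2(f,f^\Delta)$, where $f=E[z(\sigma)\phi_\sigma]$. Split $f=\sum_wf_w$ by classes, omitting empty ones, and let $p_w=\int f_w\le F(w)$. Put $v_w=E[z(\sigma)(w/\sigma)\mathbf 1\{\sigma>w\}]$. The classes above $w$ sum to at least $v_w\phi_w$, and $\phi_w\ge f_w/2p_w$. Thus $f\ge(1+v_w/2p_w)f_w$. By the Cauchy–Schwarz inequality and (2.1),
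$$H^2(f,f^\Delta)\le\ell\sum_w\int\frac{(f_w-f_w^\Delta)^2}{f+f^\Delta}\le\ell\sum_w\frac{2H^2(f_w,f_w^\Delta)}{1+v_w/2p_w}\le8\ell\sum_w\frac{a_w^2F(w)^2}{F(w)+v_w}.$$

For $w>\tau$, the summand is at most $4\ell\bar h$ by (5.4). For $w\le\tau$, (5.5) gives $M_{ij}(w;\tilde\epsilon)\le F(w)+2v_w$, so the summand is at most $2\bar h$. ■

*Proof of Theorem 5.1(b).* Let $\epsilon$ be $\gamma$-attainable, and fix $i$ with $\epsilon_i<\infty$. The estimator distinguishes $\mu_i=0$ from $\mu_i=\Delta=4\epsilon_i$, so the two laws of the $\gamma$-sample have $H^2\ge1/9$. Each user contributes at most $\gamma$ times the bound of Lemma 5.1. Since $|W|\le\ell$, some dyadic $r\le\min(\Delta,\Lambda)$ satisfies
$$\sum_{j\in U(i)}h_{ij}(r;\tilde\epsilon)\ge\frac c{\gamma\ell^4}.$$

Set $e_i=r/4\lambda$, and set $e_i=\infty$ where $\epsilon_i=\infty$. Then $e\le\tilde\epsilon$, so each finite coordinate satisfies
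$$\sum_{j\in U(i)}h_{ij}(e_i;e)\ge\frac{c}{16\gamma\lambda^2\ell^4}\ge L .$$
Thus $e$ is supported, and $e^*\le e\le\epsilon$. ■

Finally, we show why Definition 5 restricts the competitor. An estimator that knows $\pi$ and reads exact ratings can decode variances from arithmetic properties of $\pi$ that the data do not reveal.

**THEOREM 5.2.** *For large $k$ there are a graph of size $\mathrm{poly}(k)$, an item $0$, and a family of distributions $\pi$ with $\Lambda\le k$, with the following properties.*

*(a) For each $\pi$ in the family and any $\gamma\ge1/\mathrm{polylog}\,k$, some estimator learns $\mu_0$ to within $1$ from a $\gamma$-sample, with probability $1-o(1)$.*

*(b) Every estimator that does not know $\pi$ has, for some $\pi$ in the family and some $\mu$, error at least $k^{0.1}$ on item $0$ with probability $1/2-o(1)$, even when it sees all the users.*

*Proof.* Item $0$ has $k$ raters. Each of them has her own partner, and the two share $k^{21}$ private items. Take a dyadic $\Lambda=\Theta(k^{0.7})$ and $p=k^{-0.9}$. A user has variance $1+(\Lambda^2-1)Y$. With probability $p$ she is an *expert* and $Y=0$. Otherwise $Y$ is uniform on a set $T$ of $k^3$ points of $[0,1]$.

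The family consists of the sets $T$ in which no element is within $k^{-10}$ of a sum of two elements. By a union bound, $k^3$ independent uniform points have this property with probability $1-o(1)$.

For (a), the squared differences on the private items determine each pair's sum $s=Y+Y'$ to within $o(k^{-10})$. Knowing $T$, we can thus recognize the pairs that contain exactly one expert. About $2\gamma^2k^{0.1}$ of them survive, and in each the rater of item $0$ is the expert with probability $1/2$. The median of their ratings is within $1$ of $\mu_0$ with probability $1-o(1)$.

For (b), draw $T$ at random as above. With probability $1-o(1)$ no two users pick the same element, so we may take $Y$ uniform on $[0,1]$ for non-experts. Draw the private qualities from a sufficiently wide Gaussian. Up to $o(1)$ in total variation, the data can then be simulated from the $k$ pairs $(x,s)$, where $x$ is the rating of item $0$.

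We claim that setting $p=0$ changes the law of these pairs by $o(1)$. Pairs with two experts, or with one expert and $s<1/k$, occur with total probability $o(1)$. For $s\in[1/k,1]$, put $v^2=1+\frac34(\Lambda^2-1)s$. Restricting to $Y\in[3s/4,s]$ shows that the density of $(x,s)$ without experts is at least $cs\,\phi_v(x-\mu_0)$. With one expert in a given position, the density is $\phi_\sigma(x-\mu_0)$ for some $\sigma$ with $1\le\sigma^2\le\frac43v^2$, and $\int\phi_\sigma^2/\phi_v\le C\Lambda$. So the $\chi^2$-divergence is $O(p^2\Lambda\log k)=o(1/k)$ per pair, which proves the claim.

When $p=0$, we have $E\sigma^{-2}=O(\Lambda^{-2}\log k)$. By (2.1), the cases $\mu_0=0$ and $\mu_0=2k^{0.1}$ have $H^2=O(k^{-0.2}\log k)$, even with known variances. Averaging over $T$ and $\mu$ gives (b). ■

In this example no user is single, so $\mathrm{opt}_0\le1$ with probability $1-o(1)$ over the variances. Hence the exceptional items in Theorem 4.2(a) cannot be eliminated either.
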